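# On the scale of the no-interaction assumption that identifies the natural indirect effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Lin identified the natural indirect effect (NIE) in the presence of intermediate confounders by assuming no additive exposure–mediator interaction among individuals who share the same mediator value under no exposure. For binary outcomes, interaction is more often judged on a ratio scale. This article determines what the assumption identifies when its scale is changed. On the risk ratio scale, the usual role of intermediate confounding is reversed. Without an intermediate confounder, the NIE is not identified unless the mediator has no average effect. With a confounder that has at least as many levels as the mediator, it is generically identified by an explicit formula. On the odds ratio scale, a mediator with $K$ levels generically leaves at most $K!$ values of the NIE, and this bound is attained. When the confounder has at least $K$ levels, we classify all smooth scales: only the additive scale always identifies the NIE, only the logarithmic scales join it in doing so generically, and every other scale fails on an open set of distributions. We also show that, without intermediate confounders and given three distinct risk levels, no interaction on the odds ratio scale makes the interventional and separable indirect effects satisfy the mediation null criterion without making them equal to the NIE.

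# 1. INTRODUCTION

The natural indirect effect (NIE) [1, 2] measures the part of an exposure's effect that is transmitted by a mediator. Its standard identification requires cross-world independence, which generally fails when the exposure affects a confounder of the mediator and the outcome (an intermediate confounder). The interventional indirect effect (IIE) [3] and the separable indirect effect (SIE) [4, 5] avoid that assumption. However, Miles [6] showed that the IIE can be nonzero when no individual's effect is mediated, and Chen and Lin [7] showed the same for the SIE. Chen and Lin therefore returned to the NIE. They identified it, allowing for intermediate confounders, under single-world assumptions and the no-interaction assumption used in [6].

That assumption belongs to a line of additive conditions [1, 8, 9], reviewed by Andrews and Didelez [10]. Other routes to point identification restrict the intermediate confounder, through monotonicity or the absence of an additive confounder–mediator interaction [11], or impose effect homogeneity [12]. Without such restrictions, bounds are available [4, 13], most recently through optimal transport [14]. Nabi and Benkeser [15] rewrite the cross-world mean as a mixture over a baseline marker that encodes the mediator under no exposure. Ratio-scale formulas are common, but they rest on cross-world independence [16] or on restrictions concerning an unmeasured confounder [17]. To our knowledge, the identifying power of exposure–mediator no-interaction itself has not been determined on any non-additive scale.

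The issue arises within [7], whose identification result is additive while its illustration reports effects on the odds of a binary outcome. We ask three questions: (a) Does the identification survive a change of scale? (b) On which scales? (c) What happens to the mediational interpretation of the IIE and SIE? Section 2 reduces identification to a system of equations and treats the case without intermediate confounders, including question (c). Section 3 admits intermediate confounders, derives a new identification formula, and classifies the scales. Section 4 turns to practical analysis, and Section 5 discusses limitations. Proofs are in the Supplementary Material, which follows the references.

# 2. NO-INTERACTION ASSUMPTIONS WITHOUT INTERMEDIATE CONFOUNDERS

## 2.1 Notation and causal model

Let $A$ be a binary exposure, $L$ an intermediate confounder with $J\ge1$ levels, $M$ a mediator with $K\ge2$ levels, and $Y$ a binary outcome. The case $J=1$ means that there is no intermediate confounder. Sections 2.1 and 2.2 allow any $J$. We work within one stratum of the baseline confounders $C$. Identification formulas can be averaged over $C$, whereas counts of possible values refer to a single stratum.

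The counterfactuals are $L(a)$, $M(a,l)$ and $Y(a,l,m)$, with $M(a)=M(a,L(a))$ and $Y(a,m)=Y(a,L(a),m)$. Consistency is assumed. As in [7], we use the finest fully randomized causally interpretable structured tree graph (FFRCISTG) model [4, 18].

**Assumption 1.** For each $(a,l,m)$, the variables $A$, $L(a)$, $M(a,l)$ and $Y(a,l,m)$ are mutually independent.

**Assumption 2.** The observed law $P$ gives positive probability to every value of $(A,L,M,Y)$.

Write
$$p_k=P(M=k\mid A=0),\qquad p'_k=P(M=k\mid A=1),\qquad \lambda_l=P(L=l\mid A=1),$$
$$\Lambda_{kl}=P(L=l\mid A=0,M=k),\qquad y^a_{lm}=E(Y\mid A=a,L=l,M=m).$$
Assumptions 1 and 2 identify
$$\mu_{km}\equiv E\{Y(0,m)\mid M(0)=k\}=\sum_l\Lambda_{kl}\,y^0_{lm},\qquad \nu_m\equiv E\{Y(1,m)\}=\sum_l\lambda_l\,y^1_{lm}.$$
They do not identify $q_{km}\equiv E\{Y(1,m)\mid M(0)=k\}$. The two indirect effects are
$$\mathrm{NIE}=E(Y\mid A=1)-\psi,\qquad \psi\equiv E\{Y(1,M(0))\}=\sum_kp_kq_{kk},$$
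$$\mathrm{IIE}=\sum_m(p'_m-p_m)\nu_m .$$

A *scale* is a three times continuously differentiable function $g:(0,1)\to\mathbb R$ with $g'>0$. Put $h=g^{-1}$ and $\eta_{km}=g(\mu_{km})$.

**Assumption 3 (no interaction on scale $g$).** All $q_{km}$ lie in $(0,1)$, and $g(q_{km})-g(\mu_{km})$ is a number $d_k$ that does not depend on $m$.

Thus the controlled direct effect in the stratum $M(0)=k$ is the same at every level to which the mediator is set, but it may differ between strata. The choices $g(u)=u$, $\log u$ and $\operatorname{logit}u$ give the difference, risk ratio and odds ratio scales. The first is Assumption 5 of [7], apart from the exclusion of risks equal to 0 or 1.

Let $\mathcal N_g(P)$ be the set of values of the NIE over all counterfactual laws that satisfy Assumptions 1 and 3 and generate $P$. We call $P$ *compatible* if this set is nonempty, and say that the NIE is *identified at $P$* if it is a single point. "Open" and "almost every" refer to the simplex of positive observed laws with Lebesgue measure.

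## 2.2 The identifying equations and review of the additive result

Assumption 3 gives $q_{km}=h(d_k+\eta_{km})$. Averaging over strata yields $K$ equations in $K$ unknowns:
$$\sum_kp_k\,h(d_k+\eta_{km})=\nu_m\quad\text{for every }m.\tag{1}$$
The target is
$$\psi(d)=\sum_kp_k\,h(d_k+\eta_{kk}).\tag{2}$$
The assigned mediator level $m$ plays the role that an instrument plays in a structural mean model [19]. It supplies equations without changing the unknown effects.

> **Lemma 1.** *The set $\mathcal N_g(P)$ consists exactly of the values $E(Y\mid A=1)-\psi(d)$ for which $d$ solves (1) and the following holds with $q_{km}=h(d_k+\eta_{km})$. There are a joint distribution $\pi_{kl}$ with margins $p$ and $\lambda$, and numbers $0\le t_{klm}\le\pi_{kl}$, such that*
> $$\sum_lt_{klm}=p_kq_{km},\qquad\sum_kt_{klm}=\lambda_ly^1_{lm}.\tag{3}$$
> *For a solution of (1), such $\pi$ and $t$ exist whenever*
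> $$0<q_{km}+y^1_{lm}-\nu_m<1\quad\text{for all }k,l,m.\tag{4}$$

The proof is in Supplementary Material A. Condition (4) is automatic if $y^1_{lm}$ does not depend on $l$, and in particular if $J=1$. We call $P$ *interior* if (1) and (3) can be met with $0<t_{klm}<\pi_{kl}$ throughout. Every compatible law is interior when $J=1$.

On the difference scale, every equation in (1) determines the same quantity, $\sum_kp_kd_k$, and (2) needs nothing more. This recovers the result of Chen and Lin [7]:

**Formula 1.** $\displaystyle \mathrm{NIE}=E(Y\mid A=1)-E(Y\mid A=0)-\Big(\nu_m-\sum_kp_k\mu_{km}\Big)$ for any $m$.

## 2.3 Identification on other scales

For the rest of Section 2, let $J=1$. Then $\mu_{km}=\mu_m=E(Y\mid A=0,M=m)$ and $\nu_m=E(Y\mid A=1,M=m)$.

On the risk ratio scale, $q_{km}=r_k\mu_m$ with $r_k=e^{d_k}$. Equations (1) determine only $\sum_kp_kr_k$, while $\psi=\sum_kp_kr_k\mu_k$. By Lemma 1, the NIE is identified at no compatible law unless $\mu_m$ is constant.

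The logit, probit and complementary log–log scales, which we call the *sigmoid scales*, behave differently.

> **Theorem 1.** *Let $J=1$, let $g$ be a sigmoid scale, and suppose that Assumptions 1–3 hold.*
>
> *(a) If the $\mu_m$ are distinct, then for each ordering of the strata, (1) has at most one solution that is nondecreasing along that ordering. Hence $\mathcal N_g(P)$ has at most $K!$ elements, and the NIE is identified if the ranking of the $d_k$ is known.*
>
> *(b) If $\mu_m<\mu_{m'}$, then*
> $$0<g(\nu_{m'})-g(\nu_m)\le g(\mu_{m'})-g(\mu_m).$$
> *If equality holds for one such pair, then $Y(1,m'')\perp\!\!\!\perp M(0)$ for every $m''$, and $\mathrm{NIE}=\mathrm{IIE}$.*

The proof is in Supplementary Material B. The inequality in (b) is the classical attenuation caused by omitting a covariate [20, 21], here $M(0)$. Its equality case has a useful consequence. Suppose that a logistic regression with a mediator effect and no exposure–mediator product term is correct. Then Assumption 3 on the logit scale *implies* the cross-world independence behind the mediation formula. A correct log-linear regression without a product term gives no such conclusion on the risk ratio scale.

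## 2.4 Do the IIE and SIE retain a mediational interpretation?

The *mediation null* states that, for every individual, either $M(0)=M(1)$ or $Y(a,m)$ is constant in $m$ for both values of $a$. A measure satisfies the *mediation null criterion* if it vanishes under this null [6, 7]. In the models compared in [7], the IIE and SIE satisfy the criterion only where they coincide with the NIE. The next theorem separates the two properties.

> **Theorem 2.** *Let $J=1$ and suppose that Assumptions 1–3 hold.*
>
> *(a) If $g$ is a sigmoid scale and the $\mu_m$ take at least three distinct values, then the mediation null implies $p'=p$, and hence $\mathrm{IIE}=0$. This model nevertheless contains laws with $\mathrm{IIE}\ne\mathrm{NIE}$.*
>
> *(b) The IIE fails the mediation null criterion on the risk ratio scale for every $K\ge2$, and on the logit scale for $K=2$.*
>
> *The same statements hold for the SIE under the population FFRCISTG of [7].*

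The proof is in Supplementary Material C. The mediation null forces the risk profiles $m\mapsto q_{km}$ of any two strata to be affinely related. Assumption 3 forces them to be related by a shift on the scale $g$. A nonzero sigmoid shift is strictly concave or strictly convex, so it cannot agree with an affine map at three points.

# 3. NO-INTERACTION ASSUMPTIONS WITH INTERMEDIATE CONFOUNDERS

## 3.1 Identification on the risk ratio scale

The failure of the risk ratio scale in Section 2.3 occurs because all strata share one risk profile under no exposure. An intermediate confounder can make the profiles differ. Let $U=(\mu_{km})$, and let $v$ be the vector with entries $v_k=\mu_{kk}$. Both depend only on the unexposed arm.

> **Theorem 3.** *Let $g=\log$.*
>
> *(a) If $Ub=v$ has a solution $b$, then under Assumptions 1–3 the NIE is identified, with $\psi=\sum_mb_m\nu_m$.*
>
> *(b) If $Ub=v$ has no solution and $P$ is interior, then $\mathcal N_g(P)$ contains a nondegenerate interval.*
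>
> *(c) If $J\ge K$, then $U$ is invertible for almost every law of the unexposed arm, and the compatible laws contain a nonempty open set. If $J<K$, then $Ub=v$ has no solution for almost every law of the unexposed arm.*

The proof is in Supplementary Material D. For invertible $U$ we obtain

**Formula 2.** $\mathrm{NIE}=E(Y\mid A=1)-\nu^{\top}U^{-1}v$.

The vector $b$ is analogous to a bridge function in proximal causal inference [22]. The IIE averages the $\nu_m$ with the weights $p_m$. Formula 2 uses the weights $b_m$, which may be negative. Part (a) needs only the identification of $p$, $\mu$, $\nu$ and $E\{Y(1)\}$, so it also applies to nonbinary outcomes with positive conditional means.

When $L$ and $M$ are binary,
$$\det U=(\Lambda_{11}-\Lambda_{01})\,(y^0_{00}\,y^0_{11}-y^0_{01}\,y^0_{10}).$$
Formula 2 therefore applies exactly when, among the unexposed, $L$ is associated with $M$ and modifies the risk ratio of $M$ on $Y$. Both conditions can be checked in the data. In [11], a confounder–mediator interaction is the obstacle to identification. Here, on the multiplicative scale, it is the source.

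The direct ratio analogue of Formula 1 is $\psi=\rho\,E(Y\mid A=0)$, where $\rho=\nu_m/\sum_kp_k\mu_{km}$ is the controlled direct risk ratio. By part (a), this is valid if $\rho$ does not depend on $m$ and $Ub=v$ is solvable. Constancy of $\rho$ alone is not enough, since it holds automatically when $J=1$.

## 3.2 Finitely many values on the odds ratio scale

> **Theorem 4.** *Let $J\ge1$ and $K\ge2$. On the logit scale, $\mathcal N_g(P)$ has at most $K!$ elements for almost every $P$. On each sigmoid scale, it has at least $K!$ elements throughout a nonempty open set of laws.*

The proof is in Supplementary Material E. Multiple roots are a known problem for structural mean models with binary outcomes [23]. Theorem 4 counts them in the present setting and shows that they are different causal explanations of the same data.

For binary $M$, let $\theta_k=\exp(\eta_{k1}-\eta_{k0})$ and $S_k(u)=\theta_ku/(1-u+\theta_ku)$. With $u=q_{00}$ and $u'=q_{10}$, the candidates on the logit scale are as follows.

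**Formula 3.** $\mathrm{NIE}=E(Y\mid A=1)-p_0u-p_1S_1(u')$, where $u,u'\in(0,1)$ solve
$$p_0u+p_1u'=\nu_0,\qquad p_0S_0(u)+p_1S_1(u')=\nu_1 .$$

Eliminating $u'$ leaves an equation of degree at most two. A root is retained if it passes the linear feasibility check (3).

## 3.3 Which scales identify the NIE?

Call $g$ *logarithmic* if $g(u)=\alpha\log|u-c|+\beta$ with $c\notin(0,1)$. The cases $c=0$ and $c=1$ are the risk ratio and the survival ratio.

> **Theorem 5.** *For any $J\ge1$ and $K\ge2$, the NIE is identified at every compatible law if and only if $g$ is affine. If $J\ge K$ and $g$ is not affine, exactly one of the following holds.*
>
> *(a) The scale is logarithmic. The compatible laws then contain a nonempty open set, and the NIE is identified at every compatible law with $\det(U-c\mathbf 1\mathbf 1^\top)\neq0$. This condition holds for almost every law.*
>
> *(b) The scale is not logarithmic. There is then a nonempty open set of laws at each of which the NIE has at least two possible values.*

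The proof is in Supplementary Material F. In case (a), Formula 2 gives $\psi-c$ after $c$ is subtracted from every entry of $U$, $v$ and $\nu$. Case (b) shows that counting equations is misleading. System (1) is square on every scale, but its linearity in transformed unknowns is special to the affine and logarithmic scales. On any other scale, additional levels of $L$ cannot remove the ambiguity.

# 4. FRAMEWORK FOR PRACTICAL ANALYSIS

Table 1 summarizes the results. The scale should be chosen on substantive grounds before the corresponding row is used.

**Table 1.** What Assumptions 1–3 determine about the NIE.

| Scale | No intermediate confounder | Intermediate confounder with $J$ levels |
|---|---|---|
| Difference | Identified (Formula 1) | Identified (Formula 1) |
| Risk ratio | Not identified unless $\mu_m$ is constant | Identified if $Ub=v$ is solvable, which is generic exactly when $J\ge K$ (Formula 2) |
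| Odds ratio | At most $K!$ values if the $\mu_m$ are distinct; one if, in addition, the ranking of the $d_k$ is known or the regression has no product term | At most $K!$ values for almost every law (Formula 3 when $K=2$) |

The prenatal care example in [3, 7] has $J=K=2$. Table 2 gives a hypothetical law with the same structure. It is not fitted to those data.

**Table 2.** A law compatible with all three scales.

| $a$ | $l$ | $P(L=l\mid A=a)$ | $P(M=1\mid A=a,L=l)$ | $y^a_{l0}$ | $y^a_{l1}$ |
|---|---|---|---|---|---|
| 0 | 0 | 0.5 | 0.2 | 0.10 | 0.60 |
| 0 | 1 | 0.5 | 0.8 | 0.35 | 0.35 |
| 1 | 0 | 0.7 | 0.1 | 0.33 | 0.58 |
| 1 | 1 | 0.3 | 0.7 | 0.33 | 0.58 |

Here $p=(0.5,0.5)$, $\nu=(0.33,0.58)$, $E(Y\mid A=1)=0.40$, $E(Y\mid A=0)=0.275$, and
$$U=\begin{pmatrix}0.15&0.55\\0.30&0.40\end{pmatrix}.$$
Condition (4) holds for every solution of (1).

- On the difference scale, the controlled direct effect is $0.105$ at both mediator levels, and Formula 1 gives $\mathrm{NIE}=0.020$.
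- On the risk ratio scale, (1) gives $r=(0.8,1.8)$. The weights are $b=(32/21,-1/7)$, and Formula 2 gives $\mathrm{NIE}=-0.020$.
- On the odds ratio scale, Formula 3 has the roots $u\approx0.142$ and $u\approx0.425$, which give $\mathrm{NIE}\approx0.016$ and $0.026$.

The IIE is $-0.055$. Thus the same data can support an indirect effect of either sign, depending only on the scale on which interaction is assumed absent.

# 5. DISCUSSION

The identification result of Chen and Lin [7] is specific to the additive scale, which is the only scale that works at every compatible law. The multiplicative assumption gives a different identification result, and it needs the intermediate confounding that usually prevents identification. The odds ratio assumption generically reduces the NIE to a finite list. Without intermediate confounders, it can also secure the mediation null criterion for the IIE and SIE while leaving them distinct from the NIE.

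Assumption 3 remains a cross-world assumption on every scale. It has observable consequences, such as the inequality in Theorem 1(b), but passing these checks does not verify it. On the risk ratio scale it holds, for example, if $Y(1,m)=B\,Y(0,m)$ for a binary $B$ that is independent of each $Y(0,m)$ given $M(0)$. Without that independence, an individual-level multiplicative model does not imply it. Formula 2 is unstable when $U$ is nearly singular, much like an estimator based on a weak instrument. Identification through the curvature of a sigmoid scale also calls for caution with rare outcomes, where the logit is close to the logarithm.

Our non-identification results concern the FFRCISTG model, and further cross-world assumptions may shrink $\mathcal N_g(P)$. Theorem 2 concerns only the weakest of the three criteria in [6]. Continuous mediators, inference near singular $U$, and the dichotomy of Theorem 5 for $J<K$ are left open.

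# SUPPLEMENTARY MATERIAL

## A. Proof of Lemma 1 and two auxiliary lemmas

**Proof of Lemma 1.** For necessity, take
$$\pi_{kl}=\Pr\{M(0)=k,L(1)=l\},\qquad t_{klm}=\Pr\{M(0)=k,L(1)=l,Y(1,m)=1\}.$$
The first equation in (3) is the definition of $q_{km}$. The second follows from $Y(1,l,m)\perp\!\!\!\perp L(1)$.

For sufficiency, draw $(M^*,L(1))$ from $\pi$. Given $M^*=k$, draw $L(0)$ from $\Lambda_{k\cdot}$. Define the other variables as follows, using fresh independent randomness for each draw.

- Set $M(0,l)=M^*$ if $l=L(0)$. Otherwise draw $M(0,l)$ from $P(M\mid A=0,L=l)$.
- Given $M^*=k$, draw $Y(1,l,m)$ as Bernoulli$(t_{klm}/\pi_{kl})$ if $l=L(1)$. Otherwise draw it as Bernoulli$(y^1_{lm})$.
- Draw $A$ from its observed law, $M(1,l)$ from $P(M\mid A=1,L=l)$, and $Y(0,l,m)$ as Bernoulli$(y^0_{lm})$.

Given any value of $L(0)$, the law of $M(0,l)$ is $P(M\mid A=0,L=l)$. By (3), given any value of $L(1)$, the mean of $Y(1,l,m)$ is $y^1_{lm}$. The variables in the last item are independent of all the others. Hence Assumption 1 holds and the observed law is $P$. Moreover, $M(0)=M^*$ and $E\{Y(1,m)\mid M(0)=k\}=\sum_lt_{klm}/p_k=q_{km}$. This gives Assumption 3 and the value (2).

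Under (1) and (4), the choice $\pi_{kl}=p_k\lambda_l$ and $t_{klm}=\pi_{kl}(q_{km}+y^1_{lm}-\nu_m)$ satisfies (3). ∎

Call a solution $d$ of (1) *regular* if the matrix $[h'(d_k+\eta_{km})]_{k,m}$ is nonsingular. Since every $p_k>0$, this is equivalent to nonsingularity of the Jacobian of (1).

**Lemma 2.** *Let $P_0$ be a positive law with $y^1_{lm}=\nu_m$ for all $l,m$. Suppose that (1) has $n$ regular solutions at $P_0$ with distinct values of (2). Then $\mathcal N_g(P)$ has at least $n$ elements for all $P$ near $P_0$.*

*Proof.* The coefficients $(p,\eta,\nu)$ are continuously differentiable in $P$. By the implicit function theorem, each solution extends continuously to a neighborhood of $P_0$. At $P_0$, condition (4) reads $0<q_{km}<1$. Both (4) and the distinctness of the values persist by continuity, so Lemma 1 applies. ∎

**Lemma 3.** *Let $p$ be a positive probability vector, $\nu\in(0,1)^K$ and $U\in(0,1)^{K\times K}$. If the rows of $U$ are equal, or if $J\ge K$, then some positive law has these values of $p,\nu,U$ and satisfies $y^1_{lm}=\nu_m$ for all $l,m$.*

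*Proof.* In the exposed arm, take any positive law of $(L,M)$ and set $y^1_{lm}=\nu_m$. In the unexposed arm, it suffices to find a positive stochastic matrix $\Lambda$ and $y^0\in(0,1)^{J\times K}$ with $\Lambda y^0=U$. We then put $P(M=k,L=l\mid A=0)=p_k\Lambda_{kl}$.

If the rows of $U$ are equal, let every row of $y^0$ be that row and take any positive $\Lambda$. If $J\ge K$, take $\Lambda=(1-\epsilon)[I_K\;0]+(\epsilon/J)\mathbf 1\mathbf 1^\top$. Set the last $J-K$ rows of $y^0$ to $1/2$ and solve for the first $K$ rows. As $\epsilon\to0$ these converge to $U$, so their entries lie in $(0,1)$ for small $\epsilon$. ∎

## B. Proof of Theorem 1

We first record two standard properties of the sigmoid scales; see [24] for the general theory.

**Curvature.** For the logit, probit and complementary log–log scales, $(\log h')'(x)$ equals $1-2h(x)$, $-x$ and $1-e^x$, respectively. Each is strictly decreasing. The map $T_\delta(u)=h(g(u)+\delta)$ has derivative $h'(x+\delta)/h'(x)$ at $u=h(x)$. It is therefore strictly concave for $\delta>0$ and strictly convex for $\delta<0$.

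**Nonsingularity.** For distinct $x_1,\dots,x_n$ and distinct $z_1,\dots,z_n$,
$$\det[h'(x_i+z_j)]\ne0.\tag{5}$$
By Rolle's theorem and induction, a nontrivial linear combination of $n$ distinct real exponentials has at most $n-1$ real zeros. Thus $\det[e^{-\alpha_i\beta_j}]\neq0$ for distinct $\alpha_i$ and distinct $\beta_j$. By continuity, its sign is constant when both lists are increasing.

Up to positive row and column factors, $h'(x+z)$ equals $e^{-xz}$ for the probit and $\exp(-e^xe^z)$ for the complementary log–log. This proves (5) for these scales. For the logit, it equals $(\alpha+\beta)^{-2}=\int_0^\infty se^{-s\alpha}e^{-s\beta}ds$, with $\alpha=e^x$ and $\beta=e^{-z}$. The continuous Cauchy–Binet formula gives
$$\det[(\alpha_i+\beta_j)^{-2}]=\int_{0<s_1<\dots<s_n}\Big(\prod_is_i\Big)\det[e^{-s_i\alpha_j}]\,\det[e^{-s_i\beta_j}]\,ds .$$
The integrand has constant nonzero sign, which proves (5).

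**Part (a).** The statement parallels the injectivity of weighted power sums on ordered vectors [25]. Write $\eta_m=g(\mu_m)$. Suppose that $d\ne d'$ both solve (1) and are nondecreasing along the same ordering. Put
$$D(x)=\sum_kp_k\{\mathbb 1(d_k\le x)-\mathbb 1(d'_k\le x)\}.$$
Subtracting the two systems gives
$$\int D(x)\,h'(x+\eta_m)\,dx=0\quad\text{for every }m.\tag{6}$$

Let $n(x)$ and $n'(x)$ count the entries of $d$ and $d'$ that are at most $x$. Because the ordering is common, $D(x)$ has the sign of $n(x)-n'(x)$. In particular, $D$ is a nonzero step function with bounded support. If $D$ has opposite signs at $x<x'$, then $\max(n,n')$ is at least one larger at $x'$ than at $x$. This maximum lies in $\{1,\dots,K\}$ wherever $D\ne0$. Hence $D$ has $s\le K-1$ sign changes.

Choose $\tau_1<\dots<\tau_s$ so that $D$ is alternately nonnegative and nonpositive on the $s+1$ open intervals they determine. Choose any $s+1$ of the $\eta_m$. Let $\phi(x)$ be the determinant in (5) for these $\eta_m$ and the nodes $\tau_1,\dots,\tau_s,x$. The determinant has constant sign when the nodes are increasing, and it changes sign when two nodes are exchanged. So $\phi$ vanishes only at the $\tau_i$ and changes sign at each. It follows that $\int D\phi\ne0$. But $\phi$ is a linear combination of the functions $h'(x+\eta_m)$, which contradicts (6).

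Every vector is nondecreasing along at least one of the $K!$ orderings, which gives the bound.

**Part (b).** Put $\delta=\eta_{m'}-\eta_m>0$. Then $q_{km'}=T_\delta(q_{km})>q_{km}$, so $\nu_{m'}>\nu_m$. By Jensen's inequality,
$$\nu_{m'}=\sum_kp_kT_\delta(q_{km})\le T_\delta(\nu_m),$$
which is the stated upper bound. Equality requires $q_{km}$, and hence $d_k$, to be constant in $k$. In that case $q_{km''}=\nu_{m''}$ for all $k$ and $m''$. Since $Y$ is binary, this is the asserted independence, and $\psi=\sum_kp_k\nu_k$. Finally, $E(Y\mid A=1)=\sum_kp'_k\nu_k$ when $J=1$, so $\mathrm{NIE}=\mathrm{IIE}$. ∎

## C. Proof of Theorem 2

**Part (a).** Under the mediation null, every individual satisfies
$$\big[\mathbb 1\{M(0)=k\}-\mathbb 1\{M(1)=k\}\big]\,\big[Y(1,m)-Y(1,m')\big]=0 .$$
Take expectations and use $Y(1,m)\perp\!\!\!\perp M(1)$. With $w_k=p'_k/p_k>0$, this gives
$$q_{km}-q_{km'}=w_k(\nu_m-\nu_{m'})\quad\text{for all }k,m,m'.\tag{7}$$

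Fix two strata $j$ and $k$. By (7), the points $(q_{jm},q_{km})$ lie on a line of slope $w_k/w_j$. By Assumption 3, they lie on the graph of $T_{d_k-d_j}$. At least three of them are distinct, so the curvature property forces $d_k=d_j$. The graph is then the diagonal, and $w_k=w_j$. Since $\sum_kp_kw_k=1$, all $w_k$ equal one. Thus $p'=p$ and $\mathrm{IIE}=0$.

For the second claim, fix $\delta>0$ and let $f(u)=T_\delta(u)-u$. This function is strictly concave, so it is not constant on the $\mu_m$. Let $j$ maximize $f(\mu_j)$. Set $d_j=\delta$ and $d_k=0$ for $k\ne j$, and define $\nu$ by (1). Lemma 1 realizes this law, and
$$\mathrm{IIE}-\mathrm{NIE}=\sum_kp_k(q_{kk}-\nu_k)=p_j\Big\{f(\mu_j)-\sum_kp_kf(\mu_k)\Big\}>0 .$$

**Part (b).** Take nonconstant $\mu_m\in(1/4,3/4)$ and $d$ near zero, and define $\nu$ by (1). In both cases of the statement, (7) holds for suitable $w_k$:

- On the risk ratio scale, take $w_k=r_k/\sum_jp_jr_j$.
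- For $K=2$, take $w_k=(q_{k1}-q_{k0})/(\nu_1-\nu_0)$.

Put $p'_k=p_kw_k$ and $s_k=p'_k\nu_m-p_kq_{km}$, which does not depend on $m$ by (7). Then $\sum_kp'_k=1$ and $\sum_ks_k=0$. As $d\to0$, we have $p'\to p$ and $s\to0$.

Let $A$ be independent of all counterfactuals. Divide the population into three classes, with $M(0)$ distributed as $p$ in each.

1. The first class has probability $1/2$ and $M(1)=M(0)$. Given $M(0)=k$, the outcomes $Y(0,m)$ and $Y(1,m)$ are Bernoulli with means $2\mu_m-1/2$ and $2q_{km}-1/2$.
2. The second class has probability $1/4$ and $Y(a,m)\equiv1$. The probability of belonging to it and having $M(1)=k$ is $p_k/4+s_k$.
3. The third class has probability $1/4$ and $Y(a,m)\equiv0$. The probability of belonging to it and having $M(1)=k$ is $p'_k-3p_k/4-s_k$.

In the last two classes, take $M(1)$ independent of $M(0)$. All these probabilities are valid for small $d$, and the mediation null holds by construction. Summing over classes gives
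$$E\{Y(0,m)\mid M(0)=k\}=\mu_m,\qquad E\{Y(1,m)\mid M(0)=k\}=q_{km},$$
$$\Pr\{M(1)=k\}=p'_k,\qquad\Pr\{Y(1,m)=1,M(1)=k\}=p_kq_{km}+s_k=p'_k\nu_m .$$
Hence Assumptions 1–3 hold, and $\mathrm{IIE}=\sum_kp_k(w_k-1)\nu_k$.

On the risk ratio scale, this is the covariance of $r_k$ and $\mu_k$ under $p$. It is positive for $d_k=\epsilon\mu_k$ with small $\epsilon>0$.

On the logit scale with $K=2$, take $\mu=(1/3,1/2)$ and $d=(0,\epsilon)$. The derivative of $T_\epsilon(1/2)-T_\epsilon(1/3)$ at $\epsilon=0$ is $1/4-2/9\ne0$. For small $\epsilon>0$ we therefore have $w_0\ne w_1$, so $w_1\ne1$ and $\mathrm{IIE}=p_1(w_1-1)(\nu_1-\nu_0)\ne0$.

**The SIE.** Under the population FFRCISTG, the SIE has the same identifying formula as the IIE [7]. This transfers the positive result.

To transfer the examples, extend each to the exposure components $(a_Y,a_M)$. Keep the existing counterfactuals when $a_Y=a_M$. When $a_Y\ne a_M$, draw $M(a_Y,a_M)$ and each $Y(a_Y,a_M,m)$ independently of everything else, with the laws of $M(a_M)$ and $Y(a_Y,m)$. In all four arms the mediator is then independent of each controlled outcome. The law of the mediator depends only on $a_M$, and that of the controlled outcome only on $(a_Y,m)$. These are the conditions of the population model. ∎

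## D. Proof of Theorem 3

**Part (a).** With $r_k=e^{d_k}$, equations (1) and (2) read $\nu_m=\sum_kp_kr_k\mu_{km}$ and $\psi=\sum_kp_kr_kv_k$. If $Ub=v$, then
$$\sum_mb_m\nu_m=\sum_kp_kr_k(Ub)_k=\psi .$$

**Part (b).** If $v$ is outside the column space of $U$, there is a vector $\xi$ with $\xi^\top U=0$ and $\xi^\top v\ne0$. Start from an interior solution $(r,\pi,t)$. Replace $r_k$ by $r_k+\epsilon\xi_k/p_k$, and $t_{klm}$ by $t_{klm}+\epsilon\lambda_l\xi_k\mu_{km}$.

Equations (1) and (3) are preserved. For small $|\epsilon|$, so are the inequalities $r_k>0$ and $0<t_{klm}<\pi_{kl}$. The target changes by $\epsilon\,\xi^\top v$, and Lemma 1 gives an interval of values.

**Part (c).** Let $J\ge K$. The determinant of $U$ is a rational function of the law of the unexposed arm. By Lemma 3 it is not identically zero, so it is nonzero almost everywhere.

Next take any invertible $U\in(0,1)^{K\times K}$ and $\nu_m=\sum_kp_k\mu_{km}$, and realize them by Lemma 3. Then $d=0$ solves (1). It is regular because $h'(\eta_{km})=\mu_{km}$. Lemma 2 with $n=1$ gives an open set of compatible laws.

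Let $J<K$, and parametrize the unexposed arm by $(p,\Lambda,y^0)$. Since $U=\Lambda y^0$, the column space of $U$ lies in that of $\Lambda$, a proper subspace of $\mathbb R^K$. The entry $v_k=\sum_l\Lambda_{kl}y^0_{lk}$ depends only on column $k$ of $y^0$. Hence, for fixed $\Lambda$, the linear map $y^0\mapsto v$ is onto $\mathbb R^K$, and $v$ lies outside that subspace for almost every $y^0$. Fubini's theorem completes the proof. ∎

## E. Proof of Theorem 4

**Upper bound.** Fix the unexposed arm, and let $F:\mathbb R^K\to\mathbb R^K$ be the left side of (1). By Sard's theorem, its critical values form a null set. For fixed $\lambda$, the vector $\nu$ is a surjective linear function of $y^1$. By Fubini's theorem, for almost every $P$, all solutions of (1) are regular.

Put $x_k=e^{d_k}$ and $o_{km}=e^{\eta_{km}}$. On the logit scale, multiplying equation $m$ by the positive factor $\prod_k(1+o_{km}x_k)$ gives
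$$\sum_kp_ko_{km}x_k\prod_{j\ne k}(1+o_{jm}x_j)-\nu_m\prod_k(1+o_{km}x_k)=0 .$$
A regular solution of (1) gives a root of this system with nonsingular Jacobian, and such a root is isolated in $\mathbb C^K$.

We use the multihomogeneous Bézout theorem [26] in the following form. A system of $K$ polynomials in $K$ variables, each of degree at most one in each variable, has at most $K!$ isolated complex roots. The upper bound now follows from Lemma 1.

**Lower bound.** Take $p_k=1/K$ and $\eta_{km}=\eta_m$, with distinct $\eta_m$. For each permutation $\sigma$, define
$$\psi_\sigma(d)=K^{-1}\sum_kh(d_{\sigma(k)}+\eta_k).$$
These functions are real analytic, with $\partial\psi_\sigma/\partial d_j=K^{-1}h'(d_j+\eta_{\sigma^{-1}(j)})$. Since $h'$ is positive and integrable, it is not periodic, so the $K!$ functions are distinct. We can therefore choose $d$ with distinct entries at which all $K!$ values differ.

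Define $\nu$ by (1), and realize $(p,U,\nu)$ by Lemma 3. Every permutation of $d$ solves (1) and is regular by (5). The corresponding targets are the $\psi_\sigma(d)$. Lemma 2 completes the proof. ∎

## F. Proof of Theorem 5

Label the mediator levels $1,\dots,K$, and let $I=g((0,1))$.

**Identification at every law.** If $g$ is affine, Formula 1 applies. Otherwise choose $x_0\in I$ with $h''(x_0)\ne0$. For small $\epsilon>0$, take
$$p_k=1/K,\qquad\eta_{km}=x_0+\epsilon\,\mathbb 1(m=2),\qquad d=(0,\epsilon,0,\dots,0),\qquad d'=(\epsilon,0,0,\dots,0).\tag{8}$$
Strata 1 and 2 have the same weight and the same row of $\eta$. Thus $d$ and $d'$ give the same $\nu$ in (1), while
$$\psi(d)-\psi(d')=K^{-1}\{h(x_0+2\epsilon)-2h(x_0+\epsilon)+h(x_0)\}\ne0.\tag{9}$$
By Lemmas 1 and 3, both values occur at one observed law, for any $J$.

**Part (a).** For a logarithmic scale, Assumption 3 reads $q_{km}-c=r_k(\mu_{km}-c)$ with $r_k>0$. If $U-c\mathbf 1\mathbf 1^\top$ is invertible, the calculation in Supplementary Material D gives
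$$\psi=c+(\nu-c\mathbf 1)^\top(U-c\mathbf 1\mathbf 1^\top)^{-1}(v-c\mathbf 1).$$
The determinant is a rational function of $P$ that is not identically zero, by Lemma 3. Hence it is nonzero almost everywhere.

On this scale, $h'(\eta_{km})$ is a fixed nonzero multiple of $\mu_{km}-c$. So when the determinant is nonzero and $\nu_m=\sum_kp_k\mu_{km}$, the solution $d=0$ is regular. Lemmas 2 and 3 give an open set of compatible laws.

**Part (b).** If $(\log h')''$ vanishes identically on $I$, then $h'$ is a constant multiple of an exponential, and $g$ is affine or logarithmic. In the present case, $(\log h')''$ is therefore nonzero on some interval. There $h''/h'$ is strictly monotone and has at most one zero. We can thus choose $x_0$ with both
$$h''(x_0)\ne0\qquad\text{and}\qquad(\log h')''(x_0)\ne0 .$$

Use $p$, $d$, $d'$ and the first two rows of $\eta$ from (8), leaving the other rows of $\eta$ free. As before, $d$ and $d'$ give the same $\nu$, and (9) holds. The upper left $2\times2$ minor of $[h'(d_k+\eta_{km})]$ is
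$$h'(x_0)\,h'(x_0+2\epsilon)-h'(x_0+\epsilon)^2 .$$
It is nonzero for small $\epsilon>0$, because $(\log h')''(x_0)\ne0$. The first two rows of this matrix are therefore linearly independent.

For $k\ge3$, row $k$ is $(h'(\eta_{km}))_m$. It can be any point of $h'(I)^K$, a set with nonempty interior because $h'$ is not constant. Choose these rows successively outside the span of the preceding ones. Then $d$ is regular. So is $d'$, whose matrix differs only by exchanging the first two rows.

Since $J\ge K$, Lemma 3 realizes these values of $p$, $U$ and $\nu$. Lemma 2 with $n=2$ gives the required open set. ∎
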